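\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\sS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\title{Instance-Optimal Estimation of Subgraph Class Weights\\ through Random Walk Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the cost of estimating the weight of a user-defined class of connected $k$-node subgraphs by exploring a graph from a seed. Teixeira, Cotta, Ribeiro and Meira gave an unbiased estimator for this weight. It can need order $n^{k/2}$ steps on $n$ nodes, and their theorem does not bound its variance. We give an estimator that is also local and exactly unbiased. Given a bound $\tau$ on the relaxation time and a crude bound on the size of the graph, its variance is at most $\kappa$ times the sum of the squared summands. For fixed $k$ it makes $O(\Ran(\tau m/\kappa^{1/(k-1)})+N_k/\kappa)$ queries after a burn-in. Here $m$ is the number of edges, $N_k\ge\kappa$ is the number of subgraphs, and $\Ran(t)$ is the expected number of distinct edges crossed by a random walk of $t$ steps. Finally, we prove that, up to the burn-in, every estimator with this accuracy guarantee needs as many queries on \emph{every} input, even if it is biased.
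\end{abstract}

\section{Introduction}

Graph pattern mining scores a pattern by adding up some quantity over its occurrences in a network. Teixeira, Cotta, Ribeiro and Meira~\cite{rgpm} let the user decide which occurrences belong together. A relation R on the connected induced $k$-node subgraphs assigns a class to each subgraph $S$, and the \emph{class weight} $\alpha(\mathrm{R},S)$ is the sum of a function $g$ over that class. Motif counts and the sizes of clique percolation communities are special cases.

The main theorem of that paper~\cite[Theorem~1]{rgpm} estimates $\alpha(\mathrm{R},S)$ by random walk tours on a high-order network (HON), whose nodes are the subgraphs. The estimator is exactly unbiased, and it only explores outward from $S$. However, the theorem bounds neither variance nor cost, and the HON can have order $n^k$ nodes.

Later work gains speed by giving up unbiasedness or locality. The Ripple estimator~\cite{ripple} shortens the tours, but it is biased. Bressan's uniform sampler~\cite{bressan} first reads the whole graph. His local sampler is only approximately uniform, and its time bound contains the $(k-2)$-th power of the ratio between the largest and smallest degrees.

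\noindent\textbf{Contributions:}
We keep both properties and obtain the optimal number of queries. Write $\alpha(\mathrm{R},S)=\sum_{S'}f(S')$, and ask for mean squared error at most $\kappa\sum_{S'}f(S')^2$. For $g\equiv1$, this means that every class with at least $\kappa/\varepsilon^2$ members is measured with relative standard error at most $\varepsilon$. Suppose that the relaxation time of the graph is promised to be at most $\tau$. For fixed $k\geq 3$, and up to an additive burn-in, we show that the number of queries needed is of order
\begin{equation}\label{eq:main}
\Ran\!\Big(\frac{\tau m}{\kappa^{1/(k-1)}}\Big)+\frac{N_k}{\kappa}.
\end{equation}
Here $m$ and $N_k$ count the edges and the subgraphs, and $\Ran(t)$ is the expected number of distinct edges that a random walk on the input graph crosses in $t$ steps. More precisely:

(a) Theorem~\ref{thm:alpha} attains \eqref{eq:main} with an estimator that knows neither $m$ nor $N_k$. It is unbiased on every connected graph, even when the promise is false. One run serves all relations and classes.

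(b) Theorem~\ref{thm:F} derives a finite-sample error bound for the pattern statistic of~\cite{rgpm}, when $g$ is nonnegative and can be evaluated.

(c) Theorem~\ref{thm:lower} shows that \eqref{eq:main} is a lower bound for each individual graph, seed, relation and function. It covers biased and adaptive estimators, including those designed for the graph at hand.

For example, let $\kappa=\varepsilon^2N_k$ with $\varepsilon$ fixed. Our estimator then takes $O(\tau n^{1-1/(k-1)})$ steps after the burn-in. On the complete graph, where $\tau=2$ is valid, the estimator of~\cite{rgpm} takes $\Omega(n^{k/2})$ steps however it is tuned (Section~\ref{s:eff}).

\section{Preliminaries}

Let $G=(V,E)$ be a simple connected graph, possibly with node labels, with $n\ge k\ge3$ nodes and $m$ edges. Node $v$ has degree $d_v$, the largest degree is $\Delta$, and $\vol(U)=\sum_{v\in U}d_v$. The set of connected induced subgraphs (CISes) on $k$ nodes is $\sS^{(k)}$, and $N_k=|\sS^{(k)}|$. We identify a CIS with its node set. A subscript $k$ in $O_k$ or $\Theta_k$ hides factors that depend only on $k$.

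\noindent\textbf{Problem statement:}
Given a seed $S\in\sS^{(k)}$, a relation R and a real function $g$ on $\sS^{(k)}$, estimate
\[
\alpha=\alpha(\mathrm{R},S)=\sum_{S'\in\sS^{(k)}}f(S'),\qquad f(S')=g(S')\,\one_{\{S'\mathrm{R}S\}}.
\]
As in~\cite[Theorem~1]{rgpm}, R and $g$ are arbitrary, so $f$ can be any real function. We call $(G,S,f)$ the \emph{input} and write $\|f\|^2=\sum_{S'}f(S')^2$.

\noindent\textbf{Access model.}
An estimator starts from the nodes of $S$ and can only query nodes that it has seen. A query asks for a degree, for the $i$-th neighbor of a node, for whether a pair is adjacent, or for the value of $f$ on a CIS whose pairs have all been queried. The $\binom k2$ pairs inside $S$ count as queried. Answers are stored, so a repeated query is counted once. Random nodes and random edges are not available.

\noindent\textbf{Random walks.}
All our walks are lazy walks on $G$: a step stays in place with probability $1/2$, and otherwise moves to a uniform neighbor. The transition matrix $\bT$ has stationary distribution $\pi(v)=d_v/2m$. It is self-adjoint and positive semidefinite for $\langle\varphi,\psi\rangle=\sum_v\pi(v)\varphi_v\psi_v$. We write $\|\cdot\|_\pi$ for the associated norm and $\pi(\varphi)=\langle\varphi,1\rangle$. The relaxation time $\tau_G\ge1$ is the inverse of the spectral gap of $\bT$.

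We use two standard facts~\cite[Chapters~12 and~13]{lp}. With $\cE_G(\varphi)=\sum_{uv\in E}(\varphi_u-\varphi_v)^2$, the number $\tau_G$ is the least constant such that, for all $\varphi$,
\begin{equation}\label{eq:poincare}
\Var_\pi\varphi=\frac1{2m}\min_c\sum_vd_v(\varphi_v-c)^2\le\tau_G\langle\varphi,(\Id-\bT)\varphi\rangle=\frac{\tau_G\,\cE_G(\varphi)}{4m}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mix}
\bT^s(u,v)\le\tfrac32\pi(v)\quad\text{for all }u,v\text{ and all }s\ge t_G:=\lceil\tau_G\ln(4m)\rceil.
\end{equation}

\begin{definition}[Range]
$\Ran(t)$ is the expected number of distinct edges crossed in $\lceil t\rceil$ steps by a walk started from $\pi$.
\end{definition}

The range is nondecreasing and at most $\min\{m,\lceil t\rceil\}$. By stationarity, $\Ran(jt)\le j\Ran(t)$ for positive integers $j$.

\begin{definition}[Promise and resolution]
For $\tau\ge1$ and an integer $M\geq 2$, let $\cG(\tau,M)$ be the family of connected graphs with $\tau_G\le\tau$ and $m\le M$. An estimator $\hat\alpha$ has \emph{resolution} $\kappa$ on a family if $\E(\hat\alpha-\alpha)^2\le\kappa\|f\|^2$ for all inputs whose graph is in the family. Throughout, $\delta=\kappa^{1/(k-1)}$.
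\end{definition}

Only $\log M$ enters our costs, so the bit length of the node identifiers supplies a suitable $M$.

\section{Tour-based Class Weight Estimation}

\noindent\textbf{Estimator overview.}
We walk on $G$ and never build the HON. Each CIS is charged to its node of largest degree. A first walk collects a supernode $I\subseteq V$, which is likely to contain the nodes of degree well above a threshold $D$. Tours from $I$ then give every other node a random weight of mean one. Last, local trials turn the weighted nodes into a sample of CISes. The first walk should last about $\tau m/D$ steps. Since $m$ is unknown, this time is measured by counting visits to a small anchor set.

\subsection{Estimating $\alpha$}

\subsubsection{Local trials}
The \emph{root} of a CIS is its node of largest degree in $G$, with ties broken by identifier. Let $\sS_v$ be the set of CISes with root $v$. For $S'\in\sS_v$, take the breadth-first spanning tree of $S'$ from $v$, scanning neighbors in order of identifier. The \emph{code} of $S'$ has two parts. The first is the shape of this ordered tree, written as a word of $2(k-1)$ parentheses. The second lists, in preorder, the position of each non-root node in the adjacency list of its parent. Every position is at most $d_v$. So the codes of the members of $\sS_v$ are distinct elements of $\{0,1\}^{2(k-1)}\times\{1,\dots,d_v\}^{k-1}$, a set of size
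\[
b_v=(4d_v)^{k-1}.
\]

A \emph{trial at $v$} draws a uniform element of this set and tries to decode it with neighbor queries. If this yields $k$ distinct nodes, it queries their degrees and pairs. It returns them if they form a member of $\sS_v$ whose code is the element drawn, and returns nothing in all other cases. A trial makes $O(k^2)$ queries and returns each member of $\sS_v$ with probability exactly $1/b_v$.

\subsubsection{The estimator}
The parameters are $\tau$, $M$, a threshold $D>0$ and a rate $\theta>0$. Put $t_0=\lceil\tau\ln(4M)\rceil$ and $q(U)=\lceil\tau\vol(U)/D\rceil$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Anchor.} Walk from a node of $S$ until the set $A$ of visited nodes has $\vol(A)\ge D$. If all edges at visited nodes are crossed before this happens, then $A=V$. In that case set $W_v=1$ for all $v$ and go to Step~5.
\item \emph{Clock.} Continue the walk for $k$ rounds. In each round, take $t_0$ steps, and then count the further steps needed to make $q(A)$ visits to $A$. Let $t$ be the largest of the $k$ counts.
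\item \emph{Supernode.} Continue for $t_0+t$ steps. Let $I$ be the set of all nodes visited so far.
\item \emph{Tours.} Choose $X_0\in I$ with probability proportional to degree. Walk from $X_0$ until the $q(I)$-th positive time $\sigma$ at which the walk is in $I$. Set
\[
W_v=1\quad(v\in I),\qquad W_v=\frac{\vol(I)}{q(I)\,d_v}\,|\{i<\sigma:X_i=v\}|\quad(v\notin I).
\]
\item \emph{Trials.} Independently at each $v$ with $W_v>0$, round $\theta W_vb_v$ up or down at random, preserving its mean, and run that many trials. Let $\mathcal M$ be the multiset of returned CISes, and output
\[
\hat\alpha=\frac1\theta\sum_{S'\in\mathcal M}f(S').
\]
\end{enumerate}

\begin{theorem}\label{thm:alpha}
Let $\kappa>0$, and run Algorithm~1 with $D=\delta/(90k)$ and $\theta=2/\kappa$.
\begin{enumerate}
\item[(a)] On every connected graph, $\E\hat\alpha=\alpha(\mathrm{R},S)$.
\item[(b)] If $G\in\cG(\tau,M)$, then $\Var\hat\alpha\le\kappa\|f\|^2$.
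\item[(c)] If also $\kappa\le N_k$, the expected number of queries is at most
\[
O\big(k^2\Ran(\tau m/\delta)+k\tau\log M\big)+k^{O(k)}N_k/\kappa .
\]
Steps 1--4 never make more than $3m+1$ queries, and their walks have expected length $O(k^2\tau m/\delta+k\tau\log M)$. The expected size of $\mathcal M$ is $2N_k/\kappa$.
\end{enumerate}
\end{theorem}

The sample $\mathcal M$ does not depend on $f$. As in~\cite{rgpm}, a partial exact computation can be reused: add its exact sum and set $f$ to zero on the enumerated CISes, which removes them from the bound in (b).

We prove Theorem~\ref{thm:alpha} through six lemmas. Let
\[
h_v=\sum_{S'\in\sS_v}f(S'),\qquad y_v=\sum_{S'\in\sS_v}f(S')^2,\qquad t^*=\frac{2\tau m}{D}.
\]
Then $\sum_vh_v=\alpha$ and $\sum_vy_v=\|f\|^2$. Since $|\sS_v|\le b_v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
h_v^2\le b_vy_v,\qquad\Big(\sum_{v\in U}h_v\Big)^2\le\|f\|^2\sum_{v\in U}b_v\quad(U\subseteq V).
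\end{equation}
The first lemma reduces the problem to the node weights.

\begin{lemma}\label{l:trials}
We have $\E[\hat\alpha\mid W]=\sum_vW_vh_v$ and $\Var(\hat\alpha\mid W)\le\theta^{-1}\sum_vW_vy_v$. Moreover,
\begin{equation}\label{eq:moment}
k^{-k}\sum_vd_v^{k-1}\le N_k\le\sum_vb_v .
\end{equation}
\end{lemma}
\begin{proof}
Fix $W$. Let $\nu$ be the number of trials at $v$, and let $\zeta$ be the value of $f$ on the result of one trial, or zero if it returns nothing. Then $\E\nu=\theta W_vb_v$, $\Var\nu\le\E\nu$, $\E\zeta=h_v/b_v$ and $\E\zeta^2=y_v/b_v$. The sum over the trials at $v$ has mean $\theta W_vh_v$ and variance
\[
\E\nu\,\Var\zeta+\Var\nu\,(\E\zeta)^2\le\E\nu\,\E\zeta^2=\theta W_vy_v .
\]
Summing over $v$ and dividing by $\theta$ and $\theta^2$, respectively, gives the first two claims.

The upper bound in \eqref{eq:moment} follows from $|\sS_v|\le b_v$. For the lower bound, $v$ lies in at least $\max\{1,\binom{d_v}{k-1}\}\ge(d_v/k)^{k-1}$ CISes, and each CIS has $k$ nodes.
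\end{proof}

In the exceptional case of Step~1, every weight is exactly one. Otherwise $\vol(I)\ge\vol(A)\ge D$, so
\begin{equation}\label{eq:q}
q(U)\ge\tau\quad\text{and}\quad t^*\le q(U)/\pi(U)\le2t^*\qquad\text{for }U\in\{A,I\}.
\end{equation}
The tours in Step~4 are consecutive pieces of one walk. This makes them dependent, but it will let us bound their cost by the range.

\begin{lemma}\label{l:tours}
Condition on Steps 1--3. Then $\E W_v=1$ for all $v$, and $\E\sigma\le2t^*$. If $\tau_G\le\tau$, then
\begin{equation}\label{eq:tourvar}
\Var\Big(\sum_vW_vh_v\Big)\le12D\Big[\sum_{v\notin I}\frac{h_v^2}{d_v}+\frac1{\vol(I)}\Big(\sum_{v\notin I}h_v\Big)^2\Big].
\end{equation}
\end{lemma}
\begin{proof}
Write $q=q(I)$, and let $\sigma_1$ be the first positive time in $I$. Reversing paths gives, for all $v$ and $i\ge1$,
\[
\pi(I)\Pr(X_i=v,\ \sigma_1\ge i)=\pi(v)\Pr(\sigma_1=i\mid\text{the walk starts at }v).
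\]
Sum over $i$. For $v\in I$, this shows that $X_{\sigma_1}$ has the law of $X_0$. Hence all tours have the same law, and $X_\sigma$ has the law of $X_0$. For $v\notin I$, it shows that a tour visits $v$ on average $\pi(v)/\pi(I)$ times. We obtain Kac's formula: for every $w:V\to\mathbb R$,
\begin{equation}\label{eq:kac}
\E\sum_{i<\sigma}w(X_i)=q\,\pi(w)/\pi(I).
\end{equation}
The first two claims follow from \eqref{eq:kac} and \eqref{eq:q}.

Let $\psi_v=h_v/d_v$ for $v\notin I$, and let $\psi_v=-\sum_{x\notin I}h_x/\vol(I)$ for $v\in I$. Then $\pi(\psi)=0$, and $2m\|\psi\|_\pi^2$ is the bracket in \eqref{eq:tourvar}. Exactly $q$ of the times $0,\dots,\sigma-1$ are spent in $I$, so
\begin{equation}\label{eq:dev}
\sum_vW_vh_v-\alpha=\frac{\vol(I)}q\sum_{i<\sigma}\psi(X_i).
\end{equation}
Let $u$ solve $(\Id-\bT)u=\psi$ with $\pi(u)=0$. Then $\|u\|_\pi\le\tau\|\psi\|_\pi$, and
\[
\sum_{i<\sigma}\psi(X_i)=u(X_0)-u(X_\sigma)+\sum_{i<\sigma}\big(u(X_{i+1})-\bT u(X_i)\big).
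\]
Each of the first two terms has second moment at most $\tau^2\|\psi\|_\pi^2/\pi(I)$. The last term is a martingale with bounded increments, stopped at a time of finite mean. By \eqref{eq:kac} with $w=\bT(u^2)-(\bT u)^2$, its second moment is
\[
\frac q{\pi(I)}\langle u,(\Id-\bT^2)u\rangle\le\frac{2q}{\pi(I)}\langle u,\psi\rangle\le\frac{2q\tau\|\psi\|_\pi^2}{\pi(I)} .
\]
Now $q\ge\tau$ and $(2+\sqrt2)^2<12$. By the triangle inequality in $L^2$, the sum $\sum_{i<\sigma}\psi(X_i)$ has second moment at most $12q\tau\|\psi\|_\pi^2/\pi(I)$. Substitute in \eqref{eq:dev} and use $\tau\vol(I)/q\le D$.
\end{proof}

To average \eqref{eq:tourvar} over $I$, we must control the missed nodes and the volume of the visited ones jointly. The next lemma compares the visited set with a set of independently chosen nodes. In the remaining lemmas of this section we assume $G\in\cG(\tau,M)$, so that $t_0\ge t_G$.

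\begin{lemma}\label{l:cover}
Let $J$ be the set of nodes occupied at times $t_0,\dots,t_0+s$ by a walk with an arbitrary start, where $s\geq1$. Let $\Gamma\ge2\tau m/s$ and $x_v=d_v/\Gamma$. For all $U\subseteq V$ and $z\ge0$,
\[
\E\big[\one_{\{J\cap U=\emptyset\}}e^{-z\vol(J)/\Gamma}\big]\le\frac32\exp\Big(-\frac{\vol(U)}\Gamma-\min\{z,1\}\sum_{v\notin U}(1-e^{-x_v})^2\Big).
\]
\end{lemma}
\begin{proof}
First let $z=0$. If $\varphi$ vanishes on $U$, Cauchy--Schwarz gives $\Var_\pi\varphi\ge\pi(U)\|\varphi\|_\pi^2$. By \eqref{eq:poincare}, the restriction of $\bT$ to $V\setminus U$, which is positive semidefinite, has norm at most $1-\pi(U)/\tau$. A stationary walk therefore avoids $U$ for $s$ steps with probability at most $e^{-s\pi(U)/\tau}$. By \eqref{eq:mix},
\[
\Pr(J\cap U=\emptyset)\le\tfrac32e^{-\vol(U)/\Gamma}.
\]

For general $z$, let $U'$ contain each $v\notin U$ with probability $p_v=1-e^{-zx_v}$, independently of everything else. The expectation in the lemma equals $\Pr(J\cap(U\cup U')=\emptyset)$. Conditioning on $U'$ and using the case $z=0$ bounds it by
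\[
\tfrac32e^{-\vol(U)/\Gamma}\prod_{v\notin U}\big(1-p_v(1-e^{-x_v})\big).
\]
Finally, $p_v\ge\min\{z,1\}(1-e^{-x_v})$, because $p_v$ is concave and increasing in $z$.
\end{proof}

Next we show that the clock rarely stops too early.

\begin{lemma}\label{l:clock}
Let $Z=\max\{1,t^*/t\}$. Then $\E Z^{k-1}\le k(3/2)^{k-1}$.
\end{lemma}
\begin{proof}
Condition on the history before a round. By \eqref{eq:mix}, the expected number of visits to $A$ in the first $\lfloor s\rfloor$ counted steps is at most $\frac32s\pi(A)$. By Markov's inequality and \eqref{eq:q}, the count is at most $s$ with probability at most $3s/(2t^*)$. There are $k$ rounds, so $\Pr(Z\ge z)\le(3/(2z))^k$ for $z\ge3/2$. Hence
\[
\E Z^{k-1}\le(3/2)^{k-1}+\int_{3/2}^\infty(k-1)z^{k-2}\Big(\frac3{2z}\Big)^kdz=k(3/2)^{k-1}.\qedhere
\]
\end{proof}

The following lemma is the central estimate. The second term of \eqref{eq:tourvar} is the price of not knowing the size of $G$. Its numerator and denominator turn out to be governed by the same quantity $Q$, which cancels.

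\begin{lemma}\label{l:var}
For every $D>0$,
\[
\Var\Big(\sum_vW_vh_v\Big)\le312\,k\,6^{k-1}D^2\min\{\Delta,kD\}^{k-3}\,\|f\|^2 .
\]
\end{lemma}
\begin{proof}
The exceptional case of Step~1 occurs exactly when $2m<D$, and then the variance is zero. Otherwise, condition on Steps 1 and 2. Apply Lemma~\ref{l:cover} to Step~3 with $s=t$ and $\Gamma=DZ$, and note that $J\subseteq I$. Put
\[
Q=\sum_v(1-e^{-x_v})^2,\qquad\Lambda=\min\{\Delta,k\Gamma\}^{k-3}.
\]
For $x\ge0$ we have $x^{k-3}e^{-x/2}\le k^{k-3}$ and $xe^{-x/2}\le1$. Also $x^2e^{-x/2}\le4(1-e^{-x})^2$, since $x\le(1+x)(1-e^{-x})$ and $(1+x)^2e^{-x/2}\le4$. Consequently $d_v^{k-3}e^{-x_v/2}\le\Lambda$, and
\begin{equation}\label{eq:elem}
d_v^{k-2}e^{-x_v}\le\Gamma\Lambda,\qquad\sum_vd_v^{k-1}e^{-x_v}\le4\Gamma^2\Lambda Q .
\end{equation}
Since $\Pr(v\notin I)\le\frac32e^{-x_v}$ and $D\le\Gamma$, inequalities \eqref{eq:cs} and \eqref{eq:elem} give
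\begin{equation}\label{eq:term1}
D\,\E\sum_{v\notin I}\frac{h_v^2}{d_v}\le2\cdot4^{k-1}\Gamma^2\Lambda\|f\|^2 .
\end{equation}

For the second term, $\vol(I)\ge\max\{D,\vol(J)\}\ge\frac D2(1+\vol(J)/\Gamma)$. Thus
\[
\frac1{\vol(I)}\le\frac2D\int_0^\infty e^{-z}e^{-z\vol(J)/\Gamma}\,dz .
\]
Let $Q_v=Q-(1-e^{-x_v})^2$, so that $1+Q_v\ge Q$. Lemma~\ref{l:cover} with $U=\{v\}$ gives
\[
\E\frac{\one_{\{v\notin I\}}}{\vol(I)}\le\frac{3e^{-x_v}}D\int_0^\infty e^{-z-\min\{z,1\}Q_v}\,dz\le\frac{3e^{-x_v}}D\Big(\frac1{1+Q_v}+e^{-1-Q_v}\Big)\le\frac{6e^{-x_v}}{DQ}.
\]
By \eqref{eq:cs} and \eqref{eq:elem} again,
\begin{equation}\label{eq:term2}
D\,\E\frac{(\sum_{v\notin I}h_v)^2}{\vol(I)}\le\frac{6\|f\|^2}Q\sum_vb_ve^{-x_v}\le24\cdot4^{k-1}\Gamma^2\Lambda\|f\|^2 .
\end{equation}

Given Steps 1--3, the mean of $\sum_vW_vh_v$ is always $\alpha$. Its unconditional variance is therefore the mean of the conditional variance in \eqref{eq:tourvar}. By \eqref{eq:term1} and \eqref{eq:term2}, this is at most $312\cdot4^{k-1}\E[\Gamma^2\Lambda]\,\|f\|^2$. Since $\Gamma^2\Lambda\le Z^{k-1}D^2\min\{\Delta,kD\}^{k-3}$, Lemma~\ref{l:clock} completes the proof.
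\end{proof}

It remains to bound the cost of the walks.

\begin{lemma}\label{l:cost}
If $9D^2\le\sum_vd_v^2$, then in expectation Steps 1--4 take $O(k(t_0+t^*))$ walk steps and make $O(k(t_0+\Ran(t^*)))$ queries.
\end{lemma}
\begin{proof}
\emph{Anchor.} Consider a block of $t_0+\lceil2t^*\rceil$ steps with an arbitrary start, and let $J$ be as in Lemma~\ref{l:cover}. If $\Delta\ge D$, that lemma with $\Gamma=D/2$ and $z=0$ shows that a given node of degree $\Delta$ is missed with probability at most $\frac32e^{-2}<\frac14$. If $\Delta<D$, then
\[
\sum_v(1-e^{-d_v/D})^2\ge(1-1/e)^2\sum_vd_v^2/D^2>3.5 .
\]
In this case take $\Gamma=D$, $z=1$ and $U=\emptyset$. Markov's inequality gives $\Pr(\vol(J)<D)\le\frac32e^{1-3.5}<\frac14$. In both cases each block completes Step~1 with probability at least $3/4$.

\emph{Clock.} Let $Y$ count the visits to $A$ in $\lceil32t^*\rceil$ stationary steps. By \eqref{eq:q}, $\E Y\ge16q(A)\ge16\tau$. Visit indicators at times $j$ apart have covariance at most $(1-1/\tau)^j\pi(A)$, so $\Var Y\le2\tau\E Y$. Chebyshev's inequality gives $\Pr(Y<q(A))\le32/225<1/6$. By \eqref{eq:mix}, each block of $t_0+\lceil32t^*\rceil$ steps completes the current round with probability at least $3/4$. So Step~2 has expected length $O(k(t_0+t^*))$.

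\emph{Remaining steps.} Step~3 is no longer than Step~2, and Step~4 has expected length at most $2t^*$.

\emph{Queries.} Steps 1--3 form one walk and Step~4 forms another. Each ends at a stopping time. Cut them into blocks of $t_0+\lceil t^*\rceil$ steps. The expected number of blocks begun is $O(k)$. Given the past, a block crosses at most $t_0+\frac32\Ran(t^*)$ distinct edges in expectation, by \eqref{eq:mix}. Apart from the first degree query, each distinct edge accounts for at most two neighbor queries and one degree query.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
All steps end almost surely on a finite connected graph. The weights are nonnegative and have mean one by Lemma~\ref{l:tours}, whether or not the promise holds. Lemma~\ref{l:trials} then gives (a).

By the law of total variance and Lemmas~\ref{l:trials} and~\ref{l:var},
\[
\Var\hat\alpha\le\Big(\frac1\theta+\frac{312}k(6kD)^{k-1}\Big)\|f\|^2\le\Big(\frac12+\frac{104}{15^{k-1}}\Big)\kappa\|f\|^2\le\kappa\|f\|^2 .
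\]
This is (b).

For (c), inequality \eqref{eq:moment} gives $\delta\le4(\sum_vd_v^{k-1})^{1/(k-1)}\le4(\sum_vd_v^2)^{1/2}$. So Lemma~\ref{l:cost} applies, with $t^*=180k\,\tau m/\delta$ and $\Ran(t^*)\le180k\Ran(\tau m/\delta)$. There are only $2m+n\le3m+1$ distinct neighbor and degree queries. Step~5 runs $\theta\sum_vb_v\le\theta(4k)^kN_k$ trials in expectation, and returns each CIS $\theta$ times in expectation.
\end{proof}

\subsection{Estimating $F$}

Let $\rho(S')$ be the pattern of $S'$, that is, its labeled isomorphism type. Let R be an equivalence relation that only relates CISes with the same pattern, and let $C_{\mathrm{R},S'}$ be the class of $S'$. The pattern statistic $F(P)$ of~\cite{rgpm} is $\sum_{\rho(S')=P}\alpha(\mathrm{R},S')/|C_{\mathrm{R},S'}|$, normalized to sum to one over the patterns $P$. Summing class by class gives
\[
F(P)=\lambda_P/\lambda,\qquad\lambda_P=\sum_{\rho(S')=P}g(S'),\qquad\lambda=\sum_P\lambda_P .
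\]
Suppose that $g\ge0$ can be evaluated directly and that $\lambda>0$. Estimate every $\lambda_P$ from the same sample $\mathcal M$. Let $\hat\lambda=\sum_P\hat\lambda_P$ and $\hat F(P)=\hat\lambda_P/\hat\lambda$. If $\hat\lambda=0$, let $\hat F$ be any probability vector.

\begin{theorem}\label{thm:F}
Under the hypotheses of Theorem~\ref{thm:alpha}(b),
\[
\E\sum_P\big(\hat F(P)-F(P)\big)^2\le4\kappa\|g\|^2/\lambda^2 .
\]
For motif frequencies, where $g\equiv1$, the bound is $4\kappa/N_k$.
\end{theorem}
\begin{proof}
We have $\lambda(\hat F(P)-F(P))=(\hat\lambda_P-\lambda_P)+\hat F(P)(\lambda-\hat\lambda)$ and $\sum_P\hat F(P)^2\le1$. So $\lambda^2$ times the left side is at most $2\sum_P\Var\hat\lambda_P+2\Var\hat\lambda$. Apply Theorem~\ref{thm:alpha} to $g$ and to the functions $g\one_{\{\rho=P\}}$, whose squared norms add up to $\|g\|^2$.
\end{proof}

\section{Optimality Evaluation}

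In this section we compare Algorithm~1 with all other estimators. First, we prove lower bounds that hold on every input. Second, we evaluate the resulting complexity in concrete cases.

\subsection{Lower bounds on every input}

\begin{theorem}\label{thm:lower}
Let $G\in\cG(\tau,M)$ and $1\le\kappa\le N_k$. Consider any estimator, biased or not, with resolution $\kappa$ on $\cG(4000\tau,13M)$. On every input $(G,S,f)$, its expected number $L$ of queries satisfies
\[
\text{(a)}\ \ L\ge\frac{\Ran(\tau m/\delta)}{32k}-t_G,\qquad
\text{(b)}\ \ L\ge\frac{N_k}{26\kappa},\qquad
\text{(c)}\ \ L\ge\min\Big\{\frac m{16},\ \frac\tau{\tau_G}\ln\frac Mm\Big\}.
\]
\end{theorem}

For (a), we mark each edge with probability about $1/\Ran(t)$, for a suitable $t$, and attach a hub to the marked edges. An estimator with far fewer than $\Ran(t)$ queries is likely to miss every mark. A random walk meets a mark within $t$ steps with constant probability, and this keeps the relaxation time of the new graph small.

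We begin with the statistical step. Let $a=\max\{1,\sum_{S'}|f(S')|\}$. An \emph{alternative of size $H$}, where $H\ge12\kappa$, is an input $(G',S,f')$ with $G'\in\cG(4000\tau,13M)$ in which $f'=a$ on $H$ chosen CISes. On every other CIS of $G'$, the function $f'$ equals $f$ if the node set is a CIS of $G$, and zero otherwise. Call a run on $(G,S,f)$ \emph{good} if its output is at most $\alpha+2a\sqrt\kappa$. Since $\|f\|\le a$, Markov's inequality shows that a run is good with probability at least $3/4$.

\begin{lemma}\label{l:two}
Fix an alternative of size $H$. Let $\eta$ be the probability that a run on $(G,S,f)$ is good and that all its answers are also correct for the alternative. Then $\eta\le2\kappa/H\le1/6$.
\end{lemma}
\begin{proof}
The alternative has sum at least $\alpha+a(H-1)$, and $\|f'\|^2\le a^2(H+1)$. Use the same random choices on both inputs. With probability at least $\eta$, the error on the alternative is at least $a(H-1-2\sqrt\kappa)\ge3aH/4$. Hence $\frac9{16}\eta H^2\le\kappa(H+1)\le\frac{13}{12}\kappa H$.
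\end{proof}

For a nonempty $K\subseteq E$, let $\bT_K$ be $\bT$ with the transitions along $K$ set to zero. It is self-adjoint. It is also positive semidefinite, being $\frac12\Id$ plus a nonnegative matrix with row sums at most $\frac12$. Let $1-\gamma_K$ be its largest eigenvalue. For every $\xi:V\to\mathbb R$,
\begin{equation}\label{eq:killed}
\gamma_K\|\xi\|_\pi^2\le\langle\xi,(\Id-\bT_K)\xi\rangle=\frac1{4m}\Big[\sum_{uv\in E\setminus K}(\xi_u-\xi_v)^2+\sum_{uv\in K}(\xi_u^2+\xi_v^2)\Big].
\end{equation}
Let $\beta_K(t)=1-\langle1,\bT_K^t1\rangle$ be the probability that a stationary walk crosses an edge of $K$ within $t$ steps.

\begin{lemma}\label{l:gap}
For every integer $t\ge1$,
\[
\gamma_K\ge\frac{\beta_K(t)}{t+\tau_G}\qquad\text{and}\qquad\gamma_K\ge\frac{|K|}{7m\tau_G}.
\]
\end{lemma}
\begin{proof}
Let $\xi\ge0$ be a top eigenvector with $\|\xi\|_\pi=1$, and let $c=\pi(\xi)$. Since $(\xi_u-\xi_v)^2\le\xi_u^2+\xi_v^2$, \eqref{eq:poincare} and \eqref{eq:killed} give $1-c^2=\Var_\pi\xi\le\tau_G\gamma_K$. By the spectral theorem,
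\[
1-\beta_K(t)\ge(1-\gamma_K)^tc^2\ge1-(t+\tau_G)\gamma_K .
\]
This is the first bound. For the second, sum $c^2\le2\xi_u^2+2(\xi_u-c)^2$ over both ends $u$ of every edge in $K$. We get
\[
2|K|c^2\le8m\gamma_K+4m\Var_\pi\xi\le12m\tau_G\gamma_K .
\]
Thus $1=c^2+\Var_\pi\xi\le7m\tau_G\gamma_K/|K|$.
\end{proof}

\begin{definition}[Planted graph]
The graph $G_{K,\ell}$ is obtained from $G$ as follows. Subdivide each $e\in K$ by a new node $w_e$, which takes the place of the opposite endpoint in both adjacency lists. Join all the $w_e$ to a new hub $o$, and attach $\ell$ new leaves to $o$.
\end{definition}

The old nodes keep their degrees and labels, and $G_{K,\ell}$ has at most $3m+\ell$ edges.

\begin{lemma}\label{l:plant}
The relaxation time of $G_{K,\ell}$ is at most
\[
\min\Big\{50\tau_G+\frac{6\ell}{m\gamma_K},\ \ \frac4{\gamma_K}+6\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be a function on the nodes of $G'=G_{K,\ell}$, and let $\cE=\cE_{G'}(\varphi)$. Let $\Psi(c)$ be the sum of $(\varphi_x-c)^2$ over these nodes, weighted by their degrees in $G'$. By \eqref{eq:poincare}, the relaxation time is the supremum of $2\min_c\Psi(c)/\cE$ over nonconstant $\varphi$.

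Put $\xi_v=\varphi_v-\varphi_o$ for $v\in V$. For $e=uv\in K$,
\[
\xi_u^2+\xi_v^2\le2(\varphi_u-\varphi_{w_e})^2+2(\varphi_v-\varphi_{w_e})^2+4(\varphi_{w_e}-\varphi_o)^2 .
\]
So \eqref{eq:killed} gives $\|\xi\|_\pi^2\le\cE/(m\gamma_K)$. Every new node other than $o$ is adjacent to $o$ and has degree at most 3. Hence $\Psi(\varphi_o)\le2m\|\xi\|_\pi^2+3\cE\le(2/\gamma_K+3)\cE$, which is the second bound.

For the first bound, let $c=\sum_{v\in V}\pi(v)\varphi_v$. Since $\cE_G(\varphi|_V)\le2\cE$, we have $\sum_{v\in V}d_v(\varphi_v-c)^2\le\tau_G\cE$. Now compare each $w_e$ with one end of $e$, the hub with each $w_e$, and each leaf with the hub. This gives, in turn,
\begin{align*}
\sum_{e\in K}(\varphi_{w_e}-c)^2&\le2\cE+2\tau_G\cE\le4\tau_G\cE,\\
|K|(\varphi_o-c)^2&\le2\cE+8\tau_G\cE\le10\tau_G\cE,\\
\sum_{x\text{ a new leaf}}(\varphi_x-c)^2&\le2\cE+2\ell(\varphi_o-c)^2 .
\end{align*}
The hub has degree $|K|+\ell$, so $\Psi(c)\le25\tau_G\cE+3\ell(\varphi_o-c)^2$. Finally, $(\varphi_o-c)^2=\pi(\xi)^2\le\cE/(m\gamma_K)$.
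\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A run \emph{touches} an edge if it reveals it by a neighbor or pair query. Each query touches at most one edge. On $G_{K,\ell}$ we always define $f'$ by choosing the $H=\binom\ell{k-1}$ stars formed by the hub and $k-1$ leaves. A run that touches no edge of $K$ receives only answers that are also correct for $(G_{K,\ell},S,f')$. If such a run exists, then $S$ contains no edge of $K$ and is still a valid seed. We also note that each CIS is determined by any of its spanning trees, so
\begin{equation}\label{eq:kappa}
\kappa\le N_k\le\binom m{k-1}\le\Big(\frac{em}{k-1}\Big)^{k-1}.
\end{equation}

\emph{Part (a).} Let $\ell=\lceil(k-1)(12\kappa)^{1/(k-1)}\rceil$. Then $H\ge(\ell/(k-1))^{k-1}\ge12\kappa$. By \eqref{eq:kappa}, $\delta\geq1$ and $m\ge2$,
\[
\ell\le\sqrt{12}\,(k-1)\delta+1\le\min\{4k\delta,10m\}.
\]
Let $t=\lceil\tau m/\ell\rceil$ and $r=\Ran(t)$, so that $\Ran(\tau m/\delta)\le4kr$. If $r<t_G$, the claim is trivial. Otherwise it suffices to prove $L\ge r/8$. Suppose that $L<r/8$.

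Let $Y$ be the number of distinct edges crossed in $t$ stationary steps, and let $\chi_i$ indicate that step $i$ crosses a new edge. By \eqref{eq:mix}, $t$ steps from any node cross at most $t_G+\frac32r\le\frac52r$ distinct edges in expectation. The Markov property gives
\[
\E Y^2=\E\sum_i\chi_i\Big(1+2\sum_{j>i}\chi_j\Big)\le r(1+5r)\le6r^2 .
\]
Put each edge in $K$ independently with probability $p=1/(6r)$, and set $\beta_\emptyset=0$. Then
\[
\E\beta_K(t)=\E[1-(1-p)^Y]\ge p\,\E Y-\tfrac12p^2\,\E Y^2\ge\tfrac1{12}.
\]
Hence $\beta_K(t)\ge1/24$ with probability at least $1/24$.

Let $\omega_K$ be the probability that the run on $(G,S,f)$ touches $K$. This run is independent of $K$, so $\E\omega_K\le pL<1/48$, and $\Pr(\omega_K>1/2)<1/24$. We can therefore fix $K$ with $\beta_K(t)\ge1/24$ and $\omega_K\le1/2$.

We have $\ell(t+\tau)/m\le\tau+10+10\tau\le21\tau$. By Lemmas~\ref{l:gap} and~\ref{l:plant}, the relaxation time of $G_{K,\ell}$ is at most
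\[
50\tau+144\,\ell(t+\tau)/m\le3074\tau .
\]
This graph has at most $13m$ edges, so it gives an alternative. For this alternative $\eta\ge3/4-1/2=1/4$, contradicting Lemma~\ref{l:two}.

\emph{Part (b).} Let $H=\lceil12\kappa\rceil\le13\kappa$. If $H>N_k$, the claim follows from $L\ge\binom k2$. Otherwise keep $G'=G$ and choose the $H$ CISes uniformly at random. The run evaluates one of them with probability at most $LH/N_k$. If $L<N_k/(26\kappa)$, this is below $1/2$. Some choice then has $\eta\ge1/4$, again contradicting Lemma~\ref{l:two}.

\emph{Part (c).} Suppose that $L\le m/16$. Let $\ell=10M$, and let $K$ be a uniform set of $j=\lceil m\tau_G/(4\tau)\rceil$ edges. For every such $K$, Lemma~\ref{l:gap} gives $\gamma_K\ge1/(28\tau)$. So $G_{K,\ell}$ has relaxation time at most $118\tau$ and at most $13M$ edges. By \eqref{eq:kappa},
\[
H/\kappa\ge\big(10M/(em)\big)^{k-1}\ge13(M/m)^2 .
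\]
With probability at least $1/2$, the run is good and makes at most $4L$ queries. Since $j-1\le m/4$, such a run misses $K$ with probability at least
\[
\Big(1-\frac{16L}{3m}\Big)^j\ge e^{-8Lj/m}\ge e^{-1/2}e^{-2L\tau_G/\tau}.
\]
Thus some $K$ has $\eta\ge0.3\,e^{-2L\tau_G/\tau}$. Lemma~\ref{l:two} now gives $e^{2L\tau_G/\tau}\ge0.15H/\kappa\ge(M/m)^2$, which is (c).
\end{proof}

The bounds do not rely on large values of $g$. If $f$ is the indicator of $\{S\}$, then $a=1$. Every alternative then asks for the size of the class of $S$ under an equivalence relation.

\subsection{Efficiency}\label{s:eff}

\begin{corollary}[Instance optimality]\label{c:opt}
In the setting of Theorem~\ref{thm:lower}, run Algorithm~1 with the same promise $(4000\tau,13M)$ as the competing estimator. On every input with graph $G$, it makes $O_k(L+\tau\log M)$ queries in expectation. If $\tau_G=O(1)$ and $M\ge m^2$, it makes $O_k(L)$, and the optimal number of queries is
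\[
\Theta_k\Big(\min\Big\{m,\ \frac{\tau m}{\kappa^{1/(k-1)}}+\tau\log M\Big\}+\frac{N_k}\kappa\Big).
\]
\end{corollary}
\begin{proof}
The first claim combines Theorem~\ref{thm:alpha}(c) with Theorem~\ref{thm:lower}(a) and (b). The displayed upper bound also follows from Theorem~\ref{thm:alpha}(c).

For the matching lower bound, (b) gives the last term, and we may assume $L<m/16$. Then (c) gives $L=\Omega(\tau\log M)$, and hence $L=\Omega(t_G)$. So (a) gives $L=\Omega(\Ran(\tau m/\delta)/k)$. Finally, apply Lemma~\ref{l:gap} to single edges. Since $\beta_K(t)\ge1-(1-\gamma_K)^t$, we get $\Ran(t)\ge m(1-e^{-t/(7m\tau_G)})=\Omega(\min\{m,t\})$.
\end{proof}

\noindent\textbf{Dependence on $n$.}
Write $\kappa=\varepsilon^2N_k$ with $\varepsilon\le1$, so that the standard error is at most $\varepsilon N_k$ whenever $|g|\le1$. By \eqref{eq:moment} and convexity, $N_k\ge k^{-k}n(2m/n)^{k-1}$. On every graph in $\cG(\tau,M)$, the expected number of walk steps and trials is therefore
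\[
O_k\big(\tau\,n^{1-1/(k-1)}\varepsilon^{-2/(k-1)}+\tau\log M+\varepsilon^{-2}\big).
\]

\noindent\textbf{Tours on the HON.}
The HON of the complete graph is regular and has $\binom nk$ nodes. By Kac's formula, a tour from a supernode of $B$ CISes takes on average at least $(\binom nk-B)/B$ steps outside it. Building the supernode and running even one tour thus takes at least $B+\binom nk/B-1\ge\binom nk^{1/2}$ steps in expectation. Here $\tau_G\le2$, so our bound is sublinear in $n$ for fixed $k$ and $\varepsilon$, and $M$ polynomial in $n$.

\noindent\textbf{A known degree bound.}
A promise on $\Delta$ may exclude the planted hub, and Algorithm~1 can exploit it. By Lemma~\ref{l:var}, the choice $D^2=\kappa/(624\,k\,6^{k-1}\Delta^{k-3})$ also gives resolution $\kappa$. Lemma~\ref{l:cost} still applies, because $\kappa\le N_k\le4^{k-1}\Delta^{k-3}\sum_vd_v^2$. On regular graphs the cost becomes $O_k(\tau\sqrt n/\varepsilon+\tau\log M+\varepsilon^{-2})$. We do not claim optimality under this stronger promise.

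\section{Related Work}

Tours were used to estimate sums over a network by Massouli\'e et al.~\cite{massoulie} and by Cooper, Radzik and Siantos~\cite{cooper}. Avrachenkov, Ribeiro and Sreedharan~\cite{ars} introduced the supernode, formed it from a preliminary crawl in some experiments, and bounded the variance by the spectral gap. Step~4 is a variant of their estimator. Teixeira et al.~\cite{rgpm} moved tours to the HON. The known bound there is $O(\tau' m'^2/q)$ for the variance of $q$ simple random walk tours and bounded functions~\cite[Lemma~1]{ripple}, where $\tau'$ and $m'$ are the relaxation time and edge count of the HON. Ripple~\cite{ripple} stratifies the HON using a search of the whole input graph, and is consistent but biased.

A second line of work samples CISes. Bressan~\cite{bressan} samples them uniformly in expected time $k^{O(k)}\log\Delta$ each, after $O(nk^2\log k+m)$ preprocessing. He also gives an $\varepsilon$-uniform walk sampler with expected time $k^{O(k)}t_{\mathrm{mix}}(\Delta/d_{\min})^{k-2}\log(n/\varepsilon)$, where $t_{\mathrm{mix}}$ is the mixing time of $G$ and $d_{\min}$ is its least degree. On graphs known to be nearly regular, that sampler can estimate relative frequencies faster than Algorithm~1, but it gives no unbiased sums. Charging a CIS to a node of largest degree follows his degree ordering, and our code is the standard counting of connected sets by ordered trees. Waddling~\cite{waddle} and lifting~\cite{lift} grow subgraphs from a walk on $G$, and their estimates rely on its stationarity. Recent streaming algorithms~\cite{stream} read every edge.

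Specific parameters have also been studied under seed-only access. Ben-Hamou, Oliveira and Peres~\cite{bop} give worst-case optimal bounds for estimating $n$ and $m$ from walk trajectories, and show that sublinear self-stopping requires prior information. Bera and Seshadhri~\cite{bs} count triangles, sampling locally from the edges of one long walk. An algorithm for a single pattern is not subject to Theorem~\ref{thm:lower}, which concerns estimators for arbitrary relations. Hidden high-degree nodes appear in the lower bounds of Gonen, Ron and Shavitt~\cite{grs}, and gadgets attached at random in those of Chierichetti and Haddadan~\cite{ch}. Those bounds concern specially constructed graphs. Corollary~\ref{c:opt} holds input by input, in the sense of Fagin, Lotem and Naor~\cite{fln}.

Several tools in our proofs are classical. The martingale decomposition in Lemma~\ref{l:tours} is the one used for central limit theorems for Markov chains~\cite{kv}. The case $z=0$ of Lemma~\ref{l:cover} and the first bound of Lemma~\ref{l:gap} are hitting time estimates in the style of Aldous and Brown~\cite{ab}. The identity between survival among random traps and the Laplace transform of the range is well known; see~\cite{dv}.

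\section{Conclusions}

This paper shows that subgraph class weights can be estimated locally and without bias, at a cost governed by the range of a random walk on the input graph. Every estimator with the same guarantee pays this cost on every input, up to a factor depending on $k$ and an additive burn-in. Two gaps remain. The burn-in $\tau\log M$ is matched only when $\tau_G=O(1)$ and $M\ge m^2$. The range term is tight within a factor $O(k^3)$, whereas the term $N_k/\kappa$ is tight only within $k^{O(k)}$.

\end{document}
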